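# Working Set Algorithms for the Non-Convex Lasso Cannot Be Accelerated

Claude

*Autonomous unpublished manuscript*

## Abstract

A working set algorithm alternates between solving a small restricted problem and scanning all $d$ features, so its cost for large $d$ is governed by the number of scans, or passes. For the convex Lasso with $n$ samples, $O(n\log d)$ passes give an exact solution. We determine, up to logarithmic factors, how many passes are needed with non-convex regularizers such as MCP and log sum. The simplest rule, which adds the most violating feature and prunes the zero weights, reaches tolerance $\varepsilon$ in $O(n/\varepsilon^2)$ passes. Our main result is that every algorithm whose memory is sufficiently small compared with $d$ needs $\Omega(n/(\varepsilon^2\log^2 n))$ passes to return a solution of the same kind. The bound is unconditional, and it allows randomization and unlimited computation. At a fixed tolerance, a second bound of $\Omega(n/\log d)$ passes holds for every concave regularizer other than $\ell_1$, even if any approximate stationary point no worse than zero is accepted.

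## 1 Introduction

Non-convex regularizers such as SCAD (Fan and Li, 2001), log sum (Candès et al., 2008) and MCP (Zhang, 2010) reduce the bias of the Lasso. When there are many features, the resulting problems are usually solved with a working set. One optimizes over a few features, scans the others to decide which should enter, and repeats.

In the convex case, a good selection rule provably saves scans. Blitz (Johnson and Guestrin, 2015) and Celer (Massias et al., 2018) select features using a dual feasible point. The dual of the Lasso is a projection onto a polyhedron of $\mathbb R^n$, so the sampling rule of Clarkson (1995) solves it exactly in $O(n\log d)$ passes while storing $\mathrm{poly}(n,\log d)$ features (Assadi, Karpov and Zhang, 2019). For the related $\ell_\infty$ regression problem in dimension $n$, acceleration brings the number of weighted least-squares solves down to $\tilde O(n^{1/3}\varepsilon^{-2/3})$ (Jambulapati et al., 2022).

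Much less is known in the non-convex case. Boisbunon et al. (2014) proposed to add the most violating features, a rule known as MaxVC. Rakotomamonjy et al. (2020) carried the mechanism of Blitz over to non-convex regularizers and gave a convergence guarantee for the resulting algorithm, FireWorks. They conjectured that MaxVC converges polynomially with an exact inner solver and no pruning, and they observed that FireWorks does not always outperform it. Bertrand et al. (2022) proved convergence for nested working sets, and Zhao et al. (2018) obtained iteration bounds under sparse eigenvalue conditions. On the negative side, global minimization is NP-hard (Chen et al., 2017), and finding a stationary point of a quadratic program is CLS-complete (Fearnley et al., 2024). These hardness results say nothing about passes, since the inner solver may absorb all the difficulty.

In this work we ask whether any selection rule can do better than MaxVC, and we show that in the worst case none can. Our contributions are as follows.

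1. With an exact inner solver, MaxVC stops after $O(n/\varepsilon^2)$ passes, whatever $d$ is and even with pruning (Proposition 1). This follows from an elementary descent argument.
2. For MCP, log sum and every other regularizer that is smooth and negatively curved at the origin, every algorithm with $d/\mathrm{poly}(n/\varepsilon)$ bits of memory needs $\Omega(n/(\varepsilon^2\log^2n))$ passes to do the same job (Theorem 1). This is our main result. It rules out any analogue of Clarkson's theorem (Corollary 1).
3. For every concave regularizer other than $\ell_1$, including SCAD, $\Omega(n/\log d)$ passes are needed to find any $\varepsilon$-stationary point no worse than zero, for a constant $\varepsilon$ (Theorem 2).

The rate $1/\varepsilon^2$ recalls the oracle lower bound of Carmon et al. (2020). That bound restricts the algorithm to local queries and spends a new dimension on every step. Here the algorithm sees all the data in each pass, and the number of passes can be an arbitrarily large power of the dimension $n$. The hard instance must therefore reuse its coordinates many times without creating a spurious solution. We achieve this with a counter in which large weights switch off small ones.

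Several ingredients have precedents. Counters were used to slow down local search in symmetric networks by Haken and Luby (1988). Our hiding lemma combines pointer chasing (Nisan and Wigderson, 1993; Assadi, Chen and Khanna, 2019) with a rectangle argument in the spirit of Babai et al. (1986). Theorem 2 uses the expander estimate of Berinde et al. (2008).

**Notation.** The design matrix is $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$, the target is $y\in\mathbb R^n$, and $\mathrm{res}(w)=y-Xw$. The Euclidean norm is $\|\cdot\|$. Sets are written in calligraphic letters. A feature is *active* if its weight is non-zero.

## 2 Non-convex regression and passes over the features

We first describe the problem and its optimality conditions, and then the class of algorithms that we consider.

### 2.1 The optimization problem

We study
$$\min_{w\in\mathbb R^d}\ f(w)=\tfrac12\|y-Xw\|^2+\sum_{j=1}^d\rho(|w_j|),\tag{1}$$
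where $\rho$ is concave, non-decreasing and differentiable on $[0,\infty)$, with $\rho(0)=0$ and $\rho'(0)>0$. After dividing $f$ by $\rho'(0)$, we assume that $\rho'(0)=1$.

A vector $w$ with residual $r=\mathrm{res}(w)$ is **$\varepsilon$-stationary** if
$$\begin{cases}|x_j^\top r|\le 1+\varepsilon&\text{when }w_j=0,\\ \big|x_j^\top r-\mathrm{sign}(w_j)\,\rho'(|w_j|)\big|\le\varepsilon&\text{when }w_j\ne0.\end{cases}\tag{2}$$
It is an **$\varepsilon$-solution** if, in addition, it minimizes $f$ among the vectors whose support is contained in that of $w$. This is what a working set algorithm returns when it solves its restricted problems exactly and uses (2) as its stopping test.

Let $\mathcal P(n,d,\gamma)$ be the class of instances with $\|x_j\|^2\le\gamma$ for all $j$ and $\|y\|^2\le n$.

We call $\rho$ **curved** if it is $C^2$ on some interval $[0,t_0]$ with $t_0>0$, and $\rho''(0)<0$.

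**Example 1.** MCP has $\rho'(t)=(1-t/\theta)_+$ and log sum has $\rho'(t)=1/(1+t/\theta)$. Both are curved. SCAD is linear near the origin and is not curved.

For $s>0$, replacing $(\rho,X,y,w)$ by $(\rho(s\,\cdot)/s,\ \sqrt s\,X,\ y/\sqrt s,\ w/s)$ divides $f$ by $s$ and preserves (2). We call this *rescaling*.

### 2.2 The cost model

An algorithm with $M$ bits of memory reads $x_1,\dots,x_d$ in this order, several times. Each reading is a **pass**. Between two consecutive features it retains at most $M$ bits. It has free access to $y$, to its position in the scan and to a random string, and it may perform any computation. Its answer is computed from its final memory. For the lower bounds, it only has to return the support of $w$.

The model contains FireWorks and MaxVC, which use at most two passes per outer iteration and whose state is determined by the features they have selected. In our hard instances a feature is described by $O(n\log d)$ bits, so selecting $F$ features costs $O(Fn\log d)$ bits. The model also allows sampling, sketching, extrapolation and the accumulation of weighted covariance matrices.

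## 3 Working set complexity and analysis

We start with the upper bound. We then show how to hide a chain of features, and we build an instance whose solutions all contain the end of such a chain. The longer proofs are in the supplementary material.

### 3.1 Restricted problem and upper bound

The restriction of (1) to any set $\mathcal A$ of features has a minimizer with at most $n$ active features. Indeed, if the active columns are dependent, we can move along a kernel direction until a weight vanishes. The penalty is concave and bounded below along this move, so one of the two orientations reaches such a point without increasing it. On each set of independent columns, $f$ is coercive.

> **Algorithm 1: MaxVC with pruning.** Start with $\mathcal A=\emptyset$ and repeat:
> 1. Let $w$ be a minimizer of $f$ restricted to $\mathcal A$, with at most $n$ active features.
> 2. In one pass, find an index $j$ that maximizes $|x_j^\top\mathrm{res}(w)|$.
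> 3. If this maximum is at most $1+\varepsilon$, return $w$. Otherwise set $\mathcal A=\mathrm{supp}(w)\cup\{j\}$.

**Proposition 1.** *On $\mathcal P(n,d,\gamma)$, Algorithm 1 returns an $\varepsilon$-solution after at most $1+\gamma n/\varepsilon^2$ passes, using working sets of size at most $n+1$.*

*Proof.* Active features satisfy (2) exactly, so the output is an $\varepsilon$-solution and any feature added at step 3 is inactive. Give that feature the weight $\pm\varepsilon/\gamma$, with the sign of its correlation. Since $\rho(t)\le t$, this lowers $f$ by at least $\varepsilon^2/(2\gamma)$. The claim follows from $f\ge0$ and $f(0)\le n/2$. ∎

For a bounded regularizer the condition on $\|y\|$ can be dropped. One extra pass collects a basis of the column space. Starting from this basis, the initial gap to the optimum is at most $n\sup\rho$.

### 3.2 Hiding a chain of features

Let $\mathcal U_0,\dots,\mathcal U_K$ be finite sets and let $\varphi_c:\mathcal U_{c-1}\times\mathcal U_c\to\mathbb R^n$ for $1\le c\le K$. A **hidden chain** is the following random instance.

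- Draw independent uniform *keys* $u_c\in\mathcal U_c$. The target $y$ is a function of $u_0$ only.
- Group $c$ consists of $N$ features. At an independent uniform position $J_c$ it contains the *true* feature $z_c=\varphi_c(u_{c-1},u_c)$.
- The other $N-1$ features of group $c$ are *decoys*. Each is obtained by applying $\varphi_c$ to a fresh pair of independent uniform keys.
- The groups are listed in the order $K,K-1,\dots,1$, followed by any number of fixed features.

Knowing $u_{c-1}$, an algorithm can recognize $z_c$ and learn $u_c$. The next lemma shows that it cannot advance faster than one link per pass.

**Lemma 1.** *If $M\ge1$ and $N\ge100K^3M$, an algorithm with $M$ bits of memory and fewer than $K$ passes outputs $J_K$ with probability at most $0.11$.*

### 3.3 A counter made of features

We need a chain of length about $n/\varepsilon^2$ in dimension $n$. It will consist of *nodes*, each made of two features. Many nodes share one *site*, which is a small block of coordinates.

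**The counter.** Fix integers $L\ge2$ and $R,k,b\ge1$, and a number $m>0$. An *address* is a sequence $(i_1,\dots,i_\ell)$ of length $1\le \ell\le L$ such that
$$1\le i_1\le k,\qquad i_{l}\le i_{l+1}<i_{l}+b\quad(1\le l<\ell).$$
Ordered by extension, the addresses form $k$ trees with branching $b$.

An address of length $\ell<L$ carries $R$ nodes, located at the sites $(\ell,i_\ell,1),\dots,(\ell,i_\ell,R)$. An address of length $L$ carries one node, located at the site $(L,i_L,R)$. The *amplitude* of a site $\sigma=(\ell,i,h)$ is
$$m_\sigma=m\,2^{h-R\ell}\le m.$$

Number the nodes $1,\dots,T$ in post-order. That is, for each address we first list the subtrees of its children in increasing order, and then its own nodes by increasing $h$. Let $\sigma(t)$ be the site of node $t$. If $t$ has address $(i_1,\dots,i_\ell)$, its *guards* are the sites
$$\mathcal G(t)=\{(l,i_l,R):l<\ell\}.$$

For $t<T$ with $\sigma(t)=(\ell,i,h)$, there are three cases.

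- **(a)** $h<R$. Then $\sigma(t+1)=(\ell,i,h+1)$ and the guards are unchanged.
- **(b)** $h=R$ and the address has a next sibling, the roots being siblings of one another. Then $\sigma(t+1)=(L,i+1,R)$, and the guards $(l,i+1,R)$ with $\ell\le l<L$ are added.
- **(c)** $h=R$, $\ell\ge2$ and the address is a last child. Then $\sigma(t+1)=(\ell-1,i-b+1,1)$, and the guard $(\ell-1,i-b+1,R)$ is removed.

Thus the nodes of one site have their successors in at most two sites, and their predecessors in at most $L$ sites. The ratio $q_t=m_{\sigma(t+1)}/m_{\sigma(t)}$ is at most $2$. We set $q_T=0$.

For a small $\delta>0$, we take $b=\lfloor\delta4^R/(2L^2)\rfloor$. The nodes guarded by $\tau=(\ell,i,R)$ lie at deeper levels and at positions in $[i,i+Lb)$. Hence
$$\sum_{\sigma\text{ hosting a node guarded by }\tau}m_\sigma^2\ \le\ \tfrac43L^2b\,4^{-R}m_\tau^2\ \le\ \delta m_\tau^2.\tag{3}$$

The counter cannot be blocked, even by switching on nodes from unrelated parts of the trees.

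**Lemma 2.** *Let $\mathcal O$ be a set of nodes. Call a site occupied if it hosts a node of $\mathcal O$, and free otherwise. Suppose that*

1. *the guards of every $t\in\mathcal O$ are free;*
2. *if $t\in\mathcal O\cup\{0\}$, $t<T$, and the guards of $t+1$ are free, then $\sigma(t+1)$ is occupied.*

*Then $T\in\mathcal O$.*

*Proof.* By both hypotheses and case (a), if $(\ell,i,h)$ is occupied then so is $(\ell,i,R)$. By hypothesis 2 with $t=0$, the set $\mathcal O$ is not empty. Take $t\in\mathcal O$ with the lexicographically largest site, and suppose that $t<T$.

In cases (a) and (b), the site of $t+1$ and its new guards are larger than $\sigma(t)$, hence free. Its other guards are free by hypothesis 1. This contradicts hypothesis 2.

In case (c), the guards of $t+1$ are free, so $(\ell-1,i-b+1,1)$ is occupied. Then $(\ell-1,i-b+1,R)$ is occupied too. This site is a guard of $t$, which contradicts hypothesis 1. ∎

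**The features.** Let $\rho$ be curved. By rescaling, we assume that $\rho''(0)=-1$. Set
$$\eta=\tfrac1{10},\qquad\mu=\tfrac1{2000L},\qquad B^2=1+\tfrac{20L}{\mu}.$$
We then choose $A$ large enough, $\delta$ small enough and $m$ small enough, in this order. All these constants depend only on $\rho$ and $L$.

Each site $\sigma$ owns three coordinate vectors $e_\sigma,e'_\sigma,g_\sigma$ and a block of $D=\lceil8\delta^{-2}\log(2d)\rceil$ further coordinates. The keys $u_{2t-2}$ and $u_{2t-1}$ are uniform in $\{\pm D^{-1/2}\}^D$ and lie in the block of $\sigma(t)$. The last key $u_{2T}$ is not used. For a node $t$ at site $\sigma$, define
$$\begin{aligned}
h_t&=\eta\,g_\sigma+20\sum_{\tau\in\mathcal G(t)}\frac{m_\sigma}{m_\tau}\,g_\tau,\\
z_{2t-1}&=Ae_\sigma+h_t+\eta\,u_{2t-2}-B\,u_{2t-1},\\
z_{2t}&=Ae_\sigma+h_t+B\,u_{2t-1}-\eta q_t\,u_{2t}.
\end{aligned}\tag{4}$$
These formulas define a hidden chain with $K=2T$ groups. We say that the features of groups $2t-1$ and $2t$ are *at* the site $\sigma(t)$. At each site we add one fixed feature, the *reservoir* $Ae_\sigma+e'_\sigma$. The target is
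$$y=\sum_\sigma\Big[\big(A^{-1}+Am_\sigma\big)e_\sigma+\mu m_\sigma e'_\sigma\Big]+\eta\,m_{\sigma(1)}u_0.\tag{5}$$
We pad with zero rows and zero columns to reach size $n\times d$, and we ignore them from now on.

We call the instance **incoherent** if any two of its keys, including those of the decoys, have inner product at most $\delta$ in absolute value. There are at most $2d$ keys. By Hoeffding's inequality and a union bound, the instance is incoherent with probability at least $0.9$.

The construction works as follows. The coordinate $e_\sigma$ keeps the total weight at a site close to $m_\sigma$, and by default this weight sits in the reservoir. A single feature cannot take it, because of its long key $Bu_{2t-1}$. In the sum $z_{2t-1}+z_{2t}$ this key cancels, and the concavity of $\rho$ lets the pair take over the site. The pair then attracts the next node through $u_{2t}$, and it switches off the nodes guarded by its site through $g_\sigma$. Their sites become available again. By (3), dividing the amplitude by $2^R$ multiplies the number of nodes by about $4^R$, which produces the rate $1/\varepsilon^2$.

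### 3.4 Some properties of the hard instance

Each site hosts far more features than it has coordinates, so large weights of opposite signs can cancel. We first show that pruning excludes this.

**Proposition 2.** *Let $w$ be an $\varepsilon$-stationary point of the instance (4)–(5), with $\varepsilon<1/2$. If $f(w)$ cannot be lowered by setting some of the weights to zero, then $w\ge0$.*

Next we show that non-negative solutions obey the rules of Lemma 2. For $w$ with support $\mathcal S$, the restricted Hessian is $H=X_{\mathcal S}^\top X_{\mathcal S}+\mathrm{diag}\big(\rho''(|w_j|)\big)_{j\in\mathcal S}$.

**Proposition 3.** *Suppose that the instance is incoherent and that $\varepsilon\le\delta m2^{-R(L-1)}$. Let $w\ge0$ be $\varepsilon$-stationary. Then $H$ is well defined and no decoy is active. If moreover $H\succeq-\frac15I$, then $z_{2T}$ is active.*

Every $\varepsilon$-solution therefore reveals $J_{2T}$. Together with Lemma 1, this gives our main result.

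**Theorem 1.** *Let $\rho$ be curved and let $a>0$. There are constants $\gamma,c>0$, depending only on $\rho$ and $a$, with the following property. Let $n\ge2$ and*
$$d\le n^a,\qquad0<\varepsilon\le c,\qquad1\le M\le c\,d\,\varepsilon^8/n^4.$$
*Suppose that an algorithm with $M$ bits of memory returns the support of an $\varepsilon$-solution with probability at least $1/2$ on every instance of $\mathcal P(n,d,\gamma)$. Then in the worst case it makes at least*
$$\frac{c\,n}{\varepsilon^2\log^2n}$$
*passes.*

This matches Proposition 1 up to a factor $O(\log^2n)$, for every inverse-polynomial tolerance. For a working set algorithm it gives an alternative: either it selects $d/\mathrm{poly}(n/\varepsilon)$ features, or its worst-case number of outer iterations is essentially no better than that of MaxVC.

**Corollary 1.** *Let $\rho$ be curved. For every integer $q\ge1$ there is a $\gamma$ such that, for large $n$ and $d=n^{5q+5}$, finding a $0$-solution on $\mathcal P(n,d,\gamma)$ with $n^q$ bits of memory takes at least $n^q$ passes.*

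*Proof.* Apply Theorem 1 with $a=5q+5$ and $\varepsilon=n^{-q/2}$. ∎

So no algorithm terminates exactly with both passes and memory polynomial in $n$, $\log d$ and $\gamma$. For the convex Lasso, Clarkson's algorithm does.

**Inexact inner solver.** The proof of Theorem 1 does not need exact inner solutions. It applies to any output that is $\varepsilon$-stationary, satisfies $H\succeq-\frac15|\rho''(0)|I$, and either is non-negative or cannot be improved by deleting features.

At a fixed tolerance, a different construction needs only (2) and the inequality $f(w)\le f(0)$, which holds for every descent method started at zero. Some such condition is necessary. For MCP, any vector with $Xw=y$ whose non-zero weights are all large is stationary.

**Theorem 2.** *Suppose that $\rho$ is not linear, and let $\gamma>0$. There is a constant $c>0$, depending only on $\rho$ and $\gamma$, with the following property. Let $\varepsilon\le c$ and $1\le M\le c\,d/n^4$. Suppose that an algorithm with $M$ bits of memory returns the support of an $\varepsilon$-stationary point $w$ with $f(w)\le f(0)$, with probability at least $1/2$ on every instance of $\mathcal P(n,d,\gamma)$. Then in the worst case it makes at least $\lfloor c\,n/\log d\rfloor$ passes.*

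## 4 Conclusion

For curved regularizers, the pass complexity of the non-convex Lasso is $n/\varepsilon^2$ up to logarithmic factors, and it is attained by adding one most violating feature at a time. Feasible residuals, batches, sampling and extrapolation cannot improve this rate with small memory. A proof that they help in practice must therefore use assumptions on the data.

Our results have limitations. They concern the worst case, including the order of the features, and they need $d$ to be a large polynomial in $n/\varepsilon$. Theorem 1 needs $\gamma$ to be a large constant. The sharp dependence on $\varepsilon$ remains open for SCAD, and also when saddle points are accepted as answers.

## A Supplementary material

### A.1 Proof of Lemma 1

Fix $u_0$ and the random string of the algorithm, and let $p<K$ be the number of passes. The *content* of a group is its list of $N$ pairs of keys. Let $\nu_c$ be the uniform law on the contents of group $c$. Let $\xi$ collect all the true keys and positions. Given $\xi$, the contents are independent. The content of group $c$ has the law $\nu_c^\xi$, which is $\nu_c$ conditioned on entry $J_c$ being $(u_{c-1},u_c)$.

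The *transcript* $\Pi$ lists the memory states before and after every group in every pass. Let $\mathcal R_c^*$ be the set of contents of group $c$ that reproduce the transitions of $\Pi$ at this group in all passes. Let $\mathcal R_c\supseteq\mathcal R_c^*$ be the corresponding set for the passes numbered less than $c$. Under the true law $\mathbb P$,
$$\mathbb P(\Pi\mid\xi)=\prod_c\nu_c^\xi(\mathcal R_c^*).$$

Define a second law $\mathbb Q$ as follows. Draw $\xi$, and independently fill each group $c$ according to $\nu_c$. Run the algorithm. Just before group $c$ is read in pass $c$, redraw its content from $\nu_c^\xi(\cdot\mid\mathcal R_c)$. If $\nu_c^\xi(\mathcal R_c)=0$, keep the old content instead. When none of these probabilities vanishes,
$$\mathbb Q(\Pi\mid\xi)=\prod_c\nu_c(\mathcal R_c)\,\frac{\nu_c^\xi(\mathcal R_c^*)}{\nu_c^\xi(\mathcal R_c)}.$$
In all cases, therefore,
$$\mathbb P(\xi,\Pi)=\mathbb Q(\xi,\Pi)\prod_c\Lambda_c,\qquad\Lambda_c=\frac{\nu_c^\xi(\mathcal R_c)}{\nu_c(\mathcal R_c)}.\tag{6}$$

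We have $\Lambda_1=1$. For $c\ge2$, the set $\mathcal R_c$ is determined once group $c$ has been read in pass $\min(c-1,p)$. Since group $c$ precedes group $c-1$, only groups with index at most $c-2$ have been redrawn by then. So under $\mathbb Q$ the triple $(J_c,u_{c-1},u_c)$ is uniform and independent of $\mathcal R_c$.

By Bayes' rule, $\mathbb E_{\mathbb Q}[(1-\Lambda_c)_+\mid\mathcal R_c]$ is the average, over the $N$ entries, of the total variation distance between the law of that entry under $\nu_c(\cdot\mid\mathcal R_c)$ and the uniform law. The relative entropies of these $N$ marginals sum to at most $\log(1/\nu_c(\mathcal R_c))$. Pinsker's inequality gives
$$\mathbb E_{\mathbb Q}[(1-\Lambda_c)_+\mid\mathcal R_c]\le\sqrt{\frac{\log(1/\nu_c(\mathcal R_c))}{2N}}.$$

The set $\mathcal R_c$ takes at most $2^{2pM}$ values, and it contains the initial content of group $c$. Thus $\mathbb Q(\mathcal R_c=\mathcal R)\le\nu_c(\mathcal R)$ for every $\mathcal R$, and $\mathbb E_{\mathbb Q}[1/\nu_c(\mathcal R_c)]\le2^{2pM}$. By Jensen's inequality, $\mathbb E_{\mathbb Q}(1-\Lambda_c)_+\le\sqrt{pM/N}$.

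Under $\mathbb Q$, group $K$ is never redrawn, so the output is independent of $J_K$. Using (6) and $\prod_c\Lambda_c\ge1-\sum_c(1-\Lambda_c)_+$, we obtain
$$\mathbb P(\text{output}\ne J_K)\ge1-\frac1N-K\sqrt{\frac{pM}N}\ge0.89.\qquad∎$$

### A.2 Proof of Proposition 2

In this subsection and the next, the constants in $O(\cdot)$ depend only on $L$. In particular they do not depend on $A$, $\delta$ or $m$.

Let $\bar x_j$, $\bar X$ and $\bar y$ be obtained by removing the coordinates $e_\sigma$, and put $\bar r=\bar y-\bar Xw$. For a vector $v$, let $v^\tau$ be its part on $e'_\tau$, $g_\tau$ and the block of $\tau$. Each feature has a non-zero part at no more than $L+1$ sites. For every site $\tau$ and every feature $j$ at a site $\sigma$,
$$\sum_{\sigma'} m_{\sigma'}\max_{i\text{ at }\sigma'}\|\bar x_i^\tau\|=O(m_\tau),\qquad\sum_{\tau'} m_{\tau'}\|\bar x_j^{\tau'}\|=O(m_\sigma).\tag{7}$$
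In the first sum, $\tau$ itself and its at most $L$ predecessor sites each contribute $O(m_\tau)$, and the guarded sites contribute at most $20\delta m_\tau$ by (3). In the second sum, $\sigma$ contributes $O(m_\sigma)$, the successor site contributes $\eta q_t^2m_\sigma$, and each guard contributes $20m_\sigma$.

Let $W_\sigma$ be the sum of the weights at $\sigma$, and let $V_\sigma$ be the sum of their absolute values. By (7), there is a $C_0=O(1)$ with the following property. If $V_\sigma\le\kappa m_\sigma$ for all $\sigma$, with $\kappa\ge1$, then
$$\|\bar r^\tau\|\le C_0\kappa m_\tau,\qquad\sum_\tau\|\bar x_j^\tau\|\,\|\bar r^\tau\|\le C_0\kappa m_\sigma\quad(j\text{ at }\sigma).\tag{8}$$
We also record that, for $j$ at $\sigma$,
$$\pi_j:=1-x_j^\top\mathrm{res}(w)=A^2(W_\sigma-m_\sigma)-\bar x_j^\top\bar r.\tag{9}$$

Call a site *heavy* if $V_\sigma>8m_\sigma$. Let $w'$ be obtained from $w$ by deleting all the weights at heavy sites, and let $\bar r'=\bar y-\bar Xw'$. For each $\tau$, convexity of the squared norm and subadditivity of $s\mapsto\min(\|\bar r'^\tau\|^2,s)$ give
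$$\tfrac12\|\bar r'^\tau\|^2-\tfrac12\|\bar r^\tau\|^2\le\sum_{j\text{ deleted}}\min\big(\|\bar r'^\tau\|^2,\ \|\bar r'^\tau\|\,\|\bar x_j^\tau\|\,|w_j|\big).$$
Sum over $\tau$ and apply (8) to $w'$ with $\kappa=8$. A deleted feature $j$ at $\sigma$ contributes at most
$$\psi_j=\min\big((L+1)(8C_0m)^2,\ 8C_0m_\sigma|w_j|\big).$$
Since $\rho(s)\ge\rho(1)\min(s,1)$, we have $\psi_j\le\rho(|w_j|)/2$ for small $m$. Adding the penalty and the coordinates $e_\sigma$, we obtain $f(w)-f(w')\ge\sum_{\sigma\text{ heavy}}F_\sigma$, where
$$F_\sigma=\sum_{j\text{ at }\sigma}\big(\rho(|w_j|)-\psi_j\big)+\Big[\tfrac12A^2W_\sigma^2-(1+A^2m_\sigma)W_\sigma\Big].$$

We claim that $F_\sigma>0$ at every heavy site. Fix $0<s_1\le1/(4+4C_0)$ such that $\rho(s)\ge s-s^2$ on $[0,s_1]$. We may assume that $A^2m\le1/2$. Write $V=V_\sigma$ and $W=W_\sigma$, and recall that $\rho$ is subadditive.

- If $V\ge s_1$, then $F_\sigma\ge\rho(s_1)/2-9/(8A^2)$, which is positive for large $A$.
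- If $V<s_1$, the sum in $F_\sigma$ is at least $V-(1+C_0)V^2$. There are two subcases.
  - If $W<V/2$, the bracket is at least $-3V/4$, so $F_\sigma>0$.
  - If $W\ge V/2>4m_\sigma$, the bracket is at least $A^2V^2/16-V$, so $F_\sigma>0$ for large $A$.

By the hypothesis on $w$, there is therefore no heavy site. Then (8) and (9) give $x_j^\top\mathrm{res}(w)\ge1-(7A^2+8C_0)m\ge1/2$ for every $j$. By (2), a negative weight would require $x_j^\top\mathrm{res}(w)\le\varepsilon$. Hence $w\ge0$. ∎

### A.3 Proof of Proposition 3

The hypothesis on $\varepsilon$ says that $\varepsilon\le\delta m_\sigma$ for every site.

**Step 1: the weight at each site.** Since $\rho$ is curved and $\rho'\ge0$, there is a constant $C_\rho$ such that $1-\rho'(s)\le C_\rho s$ for all $s\ge0$. Let $\kappa=\max_\sigma W_\sigma/m_\sigma$, and suppose that $\kappa>2$. Take an active feature $j$ at a site where the maximum is attained. By (8), (9) and (2),
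$$(A^2/2-C_0)\,\kappa m_\sigma\le\pi_j\le(C_\rho+1)\,\kappa m_\sigma.$$
This is impossible for large $A$. So $W_\sigma\le2m_\sigma$ at every site.

For small $m$, the function $\rho$ is $C^2$ on $[0,2m]$ with $|\rho''+1|\le\delta$. In particular $H$ is well defined. Put $\omega_j=w_j/m_\sigma$ for $j$ at $\sigma$. Then (2) gives
$$\pi_j/m_\sigma\ge\omega_j-O(\delta)\ \text{ for all }j,\qquad\pi_j/m_\sigma=\omega_j+O(\delta)\ \text{ for active }j.\tag{10}$$

**Step 2: reservoirs.** Let $P_\sigma=A^2(W_\sigma/m_\sigma-1)$. The reservoir has $\pi_j/m_\sigma=P_\sigma+\omega_j-\mu$. Hence
$$P_\sigma\ge\mu-O(\delta)\ \text{ always},\qquad P_\sigma=\mu+O(\delta)\ \text{ if the reservoir is active}.\tag{11}$$
In particular $P_\sigma>0$, so $W_\sigma\ge m_\sigma$.

**Step 3: decoys.** Let $\lambda_\sigma\in[0,2]$ be the sum of $\omega_j$ over the features at $\sigma$ other than the reservoir. By (3) and (4), the quantity $-g_\tau^\top\bar r$ is non-negative and equals $m_\tau(\eta\lambda_\tau+O(\delta))$. So for a node $t$ at $\sigma$, the number $I_t=-h_t^\top\bar r/m_\sigma$ satisfies
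$$0\le I_t=\eta^2\lambda_\sigma+2\sum_{\tau\in\mathcal G(t)}\lambda_\tau+O(\delta).\tag{12}$$

In the block of a site $\tau$, the vector $\bar r$ is a combination of keys whose coefficients have absolute sum $O(m_\tau)$. By incoherence, the inner product of $\bar r$ with a key equals the coefficient of that key up to $O(\delta m_\tau)$. By the count made for (7), treating the keys as orthonormal therefore changes $\pi_j/m_\sigma$ by $O(\delta)$.

The keys of a decoy appear in no other feature. So a decoy satisfies
$$\pi_j/m_\sigma\ge\mu+B^2\omega_j-O(\delta).$$
For small $\delta$, (10) shows that it is not active.

**Step 4: true features.** Let $\alpha_t$ and $\beta_t$ be the values of $\omega_j$ for $z_{2t-1}$ and $z_{2t}$. Put $\beta_0=1$, which accounts for the last term of (5), and $\alpha_{T+1}=0$. For these two features, $\pi_j/m_\sigma$ equals, respectively,
$$P_\sigma+I_t+B^2(\alpha_t-\beta_t)+\eta^2(\alpha_t-\beta_{t-1})+O(\delta),\tag{13}$$
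$$P_\sigma+I_t+B^2(\beta_t-\alpha_t)+\eta^2q_t^2(\beta_t-\alpha_{t+1})+O(\delta).\tag{14}$$

Call a node *on* if both its true features are active, and *half-on* if exactly one is. For a half-on node, (10)–(14) give
$$(B^2-1)\alpha_t\le\eta^2\beta_{t-1},\qquad(B^2-1)\beta_t\le4\eta^2\alpha_{t+1}.$$
The nodes of one site have distinct predecessors, lying in at most $L$ sites, and distinct successors, lying in at most two sites. At each site, therefore,
$$\sum_{t\text{ half-on}}(\alpha_t+\beta_t)\le\frac{\eta^2(2L+1+16)}{B^2-1}\le\mu.\tag{15}$$

**Step 5: a node that is on takes over its site.** From now on we assume that $H\succeq-\frac15I$. By (3), $\|h_t\|\le2\eta$ for small $\delta$. Hence
$$\|z_{2t-1}+z_{2t}-2Ae_\sigma\|\le7\eta.$$

Let $t$ be on, and suppose that the reservoir of its site is active. Let $v$ have entries $1,1$ on the two features of $t$ and $-2$ on the reservoir. Then $\|v\|^2=6$ and
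$$v^\top Hv\le49\eta^2+4-6(1-\delta)<-\tfrac65,$$
a contradiction.

Suppose that another node is on at the same site. Let $v$ have entries $1,1$ on the first node and $-1,-1$ on the second. Then $\|v\|^2=4$ and
$$v^\top Hv\le196\eta^2-4(1-\delta)<-\tfrac45,$$
again a contradiction.

By (15) and $W_\sigma\ge m_\sigma$, it follows that $\alpha_t+\beta_t\ge1-\mu$. Subtracting (14) from (13) and using (10) gives $(2B^2-1)|\alpha_t-\beta_t|\le10\eta^2+O(\delta)$. So $|\alpha_t-\beta_t|\le\mu$, and $\beta_t\ge0.4$.

Let $\mathcal O$ be the set of nodes that are on. We have shown that an occupied site has $\lambda_\sigma\ge1$. A free site has $\lambda_\sigma\le\mu$ by (15). Its reservoir is therefore active, and $P_\sigma=\mu+O(\delta)$.

**Step 6: the rules of the counter.** The sum of (13) and (14) is
$$\Sigma_t=2P_\sigma+2I_t+\eta^2(\alpha_t-\beta_{t-1})+\eta^2q_t^2(\beta_t-\alpha_{t+1})+O(\delta).$$

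Let $t\in\mathcal O$. By (10), $\Sigma_t\le2+O(\delta)$. If a guard of $t$ were occupied, (12) would give $\Sigma_t\ge4-10\eta^2-O(\delta)$. This proves hypothesis 1 of Lemma 2.

Now let $t\in\mathcal O\cup\{0\}$ with $t<T$, so that $\beta_t\ge0.4$. Suppose that the site and all the guards of $t+1$ are free. Then
$$\Sigma_{t+1}\le2\mu+2(\eta^2+2L-2)\mu+4\eta^2\mu-0.4\eta^2+O(\delta)\le-0.002+O(\delta).$$
On the other hand, (10) requires $\Sigma_{t+1}\ge-O(\delta)$. For small $\delta$ this is a contradiction, which proves hypothesis 2.

By Lemma 2, node $T$ is on. ∎

### A.4 Proof of Theorem 1

Take $L=\lceil a\rceil+1$, and fix the constants of Section 3.3. From now on, constants depend on $\rho$ and $a$. The hypotheses imply that $\varepsilon^{-8}\le n^a$. For small $c$ they also force $n$ to be large.

Let $R$ be the largest integer with $\varepsilon\le\delta m2^{-R(L-1)}$. For small $c$, both $R$ and $b=\lfloor\delta4^R/(2L^2)\rfloor$ are at least $1$. We have
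$$R=O(\log n),\qquad b\le\varepsilon^{-2/(L-1)}\le n^{1/4},\qquad b^{L-1}=\Theta(\varepsilon^{-2}).$$

Set $k=\lfloor c_1n/\log^2n\rfloor$. There are at most $LR(k+Lb)$ sites, each with $D+3=O(\log n)$ coordinates. For a small constant $c_1$, the instance fits in dimension $n$. The squared norms of its features are bounded by a constant $\gamma$, and $\|y\|^2=O(n/\log n)$. So it belongs to $\mathcal P(n,d,\gamma)$, also after the rescaling is undone.

The number of nodes satisfies
$$kb^{L-1}\le T\le LRk\,b^{L-1}\le n/\varepsilon^2.$$
Take $N=\lfloor(d-n)/(2T)\rfloor$. Since $d\ge Mn^4/(c\varepsilon^8)\ge MT^4/c$, we have $N\ge100(2T)^3M$ for small $c$.

An $\varepsilon$-solution cannot be improved by deleting features, so it is non-negative by Proposition 2. It minimizes $f$ on its support, so $H\succeq0$. On an incoherent instance, Proposition 3 then shows that its support meets group $2T$ exactly at position $J_{2T}$.

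An algorithm as in the theorem therefore finds $J_{2T}$ with probability at least $0.9\cdot\frac12>0.11$. By Lemma 1, it makes at least $2T=\Omega(n/(\varepsilon^2\log^2n))$ passes. ∎

### A.5 Proof of Theorem 2

By rescaling, we may assume that $\gamma=3$.

**Constants.** Let $\rho'_\infty=\lim_{s\to\infty}\rho'(s)$, which lies in $[0,1)$. Since $\rho'$ is continuous at $0$, we can choose $0<\theta\le1$ with $\rho'(2\theta)\ge\rho'_\infty+5\theta$. Put $\zeta=\theta/7$, and choose $s_1>0$ with $\rho'(s_1)\le\rho'_\infty+\zeta$. Set
$$\alpha=\frac{\zeta}{6s_1+4},\qquad S=\rho'_\infty+4\zeta,\qquad W=\frac{7\zeta}{\alpha^2},\qquad\delta=\min\Big(\frac16,\frac\zeta{2W}\Big).$$
We assume that $\varepsilon\le\zeta$.

**The instance.** Work in $\mathbb R^k\oplus\mathbb R^{\ell\times Q}\oplus\mathbb R^{\ell\times Q}$, and let $e_1,\dots,e_k$ be the basis of the first summand. A key is an $\ell\times Q$ array that has one entry $\ell^{-1/2}$ in each row, at an independent uniform place, and zeros elsewhere. Keys of even index lie in the second summand, and keys of odd index lie in the third. Use the hidden chain with $K=k$ and
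$$z_t=\alpha e_t+u_{t-1}-u_t,\qquad y=\frac S\alpha\sum_{t=1}^ke_t+Wu_0.$$
Then $\|x_j\|^2\le3$ and $f(0)=O(k)$. Let
$$k_0=\max\Big(k+1,\frac{2f(0)}{\rho(2\theta)}\Big),\qquad Q=\lceil6k_0/\delta\rceil,\qquad\ell=\lceil3\delta^{-1}\log_2(2d)\rceil.$$
The dimension is $O(k\log d)$. We can therefore take $k=\lfloor cn/\log d\rfloor$, and we may assume that $k\ge1$. For small $c$, we have $\|y\|^2\le n$ and $N=\lfloor d/k\rfloor\ge100k^3M$.

With probability at least $0.9$, the following two events hold.

- **(E1)** For every key, the sum of its inner products with the true keys other than itself is at most $\delta$.
- **(E2)** Any $s\le k_0$ keys together cover at least $(1-\delta)\ell s$ coordinates.

For (E1), $\ell$ times the sum is dominated by a binomial variable with parameters $\ell(k+1)$ and $1/Q$. It exceeds $\delta\ell$ with probability at most $2^{-\delta\ell}\le(2d)^{-3}$. For (E2), reveal the $s\ell$ entries one at a time. Each hits an earlier entry with conditional probability at most $k_0/Q$, so a given set of keys fails with probability at most $(2d)^{-3s}$. A union bound gives both claims.

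Assume (E1) and (E2), and let $w$ be $\varepsilon$-stationary with $f(w)\le f(0)$. We show that the active features are exactly the true ones. The theorem then follows from Lemma 1, as in Section A.4.

**No decoy is active.** Write $w_t$ for the weight of $z_t$, and $v$ for the vector of decoy weights. Let $\hat w_t$ be the projection of $w_t$ onto $[0,W]$, and put $\hat w_0=W$ and $\hat w_{k+1}=0$. The residual of these clipped weights alone is
$$\hat r=\sum_{t=1}^k(S/\alpha-\alpha\hat w_t)e_t+\sum_{t=0}^k(\hat w_t-\hat w_{t+1})u_t.$$
Write $\Delta\hat w_t=\hat w_{t-1}-2\hat w_t+\hat w_{t+1}$. By (E1),
$$\big|z_t^\top\hat r-(S-\alpha^2\hat w_t+\Delta\hat w_t)\big|\le\zeta,\qquad|x_j^\top\hat r|\le\rho'_\infty+5\zeta\ \text{ for every decoy }j.\tag{16}$$

Let $\xi$ equal $w_t-\hat w_t$ on the true features and $v$ on the decoys. Then $r=\mathrm{res}(w)=\hat r-X\xi$, and so
$$0=\|X\xi\|^2+\sum_j\xi_j\,x_j^\top(r-\hat r).\tag{17}$$

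If $w_t>W$, then $z_t^\top r\ge\rho'_\infty-\zeta$, whereas $z_t^\top\hat r\le\rho'_\infty-2\zeta$ because $\Delta\hat w_t\le0$. If $w_t<0$, then $z_t^\top r\le\zeta$, whereas $z_t^\top\hat r\ge3\zeta$ because $\Delta\hat w_t\ge0$. So every true feature with $\xi_j\ne0$ contributes a positive term to (17).

Split $v=v'+v''$, where $v'$ contains the entries larger than $2\theta$ in absolute value. By (2) and (16), the decoys contribute at least
$$5\theta\|v''\|_1-6\zeta\|v\|_1\tag{18}$$
to the sum in (17).

It remains to bound $\|X\xi\|^2$ from below. Let $s'$ be the number of non-zero entries of $v'$. Since $f(w)\le f(0)$, we have $2s'\le k_0$. Order these decoys by decreasing $|v_j|$. Call an entry of one of their keys *repeated* if an earlier decoy uses the same coordinate.

By (E2), the first $s$ decoys have at most $2\delta\ell s$ repeated entries. Summation by parts shows that the repeated entries, each counted with the weight $|v_j|$ of its decoy, total at most $2\delta\ell\|v'\|_1$. By (E1), the same bound holds for the entries that lie in the support of a true key.

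Let $\Gamma$ be the set of key coordinates used by these decoys and by no true key, so that $|\Gamma|\le2\ell s'$. At each coordinate of $\Gamma$, we bound $|Xv'|$ from below by its first entry minus its repeated entries. This gives
$$\|(X\xi)_\Gamma\|_1\ge2\sqrt\ell\,(1-3\delta)\|v'\|_1-2\sqrt\ell\,\|v''\|_1\ge\sqrt\ell\,\big(\|v'\|_1-2\|v''\|_1\big).$$
Apply $x^2\ge2\theta|x|/\sqrt\ell-\theta^2/\ell$ at each coordinate of $\Gamma$, and use $2\theta s'\le\|v'\|_1$. We get
$$\|X\xi\|^2\ge\theta\|v'\|_1-4\theta\|v''\|_1.$$

Adding (18), the right side of (17) is at least $\zeta\|v\|_1$ plus the positive terms of the true features. Hence $\xi=0$. So no decoy is active, and $0\le w_t\le W$ for all $t$.

**Every true feature is active.** Now (16) applies to $w$ itself, with $w_0=W$ and $w_{k+1}=0$. Suppose that $w_\tau<s_1$ for some $1\le\tau\le k$, and take the first such $\tau$. For $1\le t<\tau$ we have $z_t^\top r\le\rho'_\infty+2\zeta$, so (16) gives
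$$\alpha^2w_t-\Delta w_t\ge\zeta.$$

Let $\chi\in(0,1)$ solve $\chi+1/\chi=2+\alpha^2$, and set $\psi_t=\zeta\alpha^{-2}(1-\chi^{\tau-t})$. Then
$$\alpha^2\psi_t-\Delta\psi_t=\zeta,\qquad\psi_0\le w_0,\qquad\psi_\tau=0\le w_\tau.$$
The difference $w-\psi$ cannot have a negative minimum at an interior index, so $w_{\tau-1}\ge\psi_{\tau-1}$. Since $1-\chi=\alpha\sqrt\chi\ge\alpha/2$, this gives
$$w_{\tau-1}\ge\frac\zeta{2\alpha}=3s_1+2.$$
By (16),
$$z_\tau^\top r\ge S-\zeta-\alpha^2s_1+(3s_1+2)-2s_1\ge2,$$
which contradicts (2). Hence $w_t\ge s_1$ for every $t$. ∎
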